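\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Search}{\mathrm{Search}}
\newcommand{\Descend}{\mathrm{Descend}}
\DeclareMathOperator*{\Argmin}{Arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{High-Order Acceleration with Gradients Only\\ in Non-Euclidean Convex Optimization}
\author{Claude}
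\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the speed of optimal high-order methods comes from their smoothness assumption, and how much from the derivatives they evaluate. In Euclidean spaces, a method that sees only gradients gains nothing from a Lipschitz higher derivative. We show that it does gain in every space $\ell_r$ with $r>2$. Suppose that the gradient is $L_1$-Lipschitz and the $p$-th derivative is $L_p$-Lipschitz, where $p+1\le r\le\infty$. We give a deterministic method whose error after $K$ gradient evaluations, on a set of radius $R$ in any dimension, is at most
\[
K^{o(1)}\left(\frac{L_1R^2}{K^2}+\frac{L_pR^{p+1}}{K^{p+(p+1)/r}}\right).
\]
The first term is the cost of quadratic functions. The second is the optimal rate of $p$-th order methods. More generally, we determine the deterministic minimax error up to a factor $K^{o(1)}$ for all $p,r\ge2$ and all values of the constants. The benefit of smoothness saturates at order $r-1$. In particular, a Lipschitz Hessian improves the optimal rate on the cube from $1/K$ to $K^{-2+o(1)}$. The upper bound extends to all UMD spaces.
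\end{abstract}

\section{Introduction}

Equip $\R^d$ with a norm, for instance the $\ell_r$ norm with $2\le r\le\infty$, and let $X$ be a closed convex set of radius $R$. We consider the problem
\begin{equation}\label{eq:main}
f^*=\min_{x\in X}f(x),
\end{equation}
where $f\colon\R^d\to\R$ is convex, its gradient is $L_1$-Lipschitz, and its derivative of some order $p\ge2$ is $L_p$-Lipschitz. We are interested in the error attainable with $K$ oracle calls when the dimension is large.

\paragraph{First-order methods.}
If only $L_1$ is bounded, the optimal error in the Euclidean case is of order $L_1R^2/K^2$ \citep{ny,n83}. In $\ell_r$ the known rate is $L_1R^2/K^{1+2/r}$ \citep{nn}. For $r=\infty$ this is the unaccelerated rate of the conditional gradient method \citep{fw}. \citet{gn} proved that these rates cannot be improved beyond a logarithm. Recent work treats the case where the set and the smoothness are measured in different norms \citep{mbgm,loginov}.

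\paragraph{High-order methods.}
With access to derivatives up to order $p$, the optimal Euclidean error is of order $L_pR^{p+1}/K^{(3p+1)/2}$. The lower bound is due to \citet{ass}, and matching methods were found by \citet{kg} and \citet{chjjs}. In $\ell_r$ the exponent becomes $p+(p+1)/r$ \citep{cgm}; for $r=\infty$ it is attained by the contracting-point methods of \citet{dn}. These algorithms evaluate tensors with $d^p$ entries and minimize the associated polynomial models.

\paragraph{Low-order methods under high-order smoothness.}
\citet{n21} showed that the order of the oracle need not equal the order of smoothness: Hessians suffice to exploit a Lipschitz third derivative. \citet{gkns} asked for the complexity when the two orders differ, and \citet{dorn} determined it for most pairs of orders in Euclidean spaces. For a gradient oracle the Euclidean answer is immediate, because the hardest functions are quadratic and have $L_p=0$. This argument does not apply for $r>2$. The hard functions of \citet{gn} are smoothed maxima, whose Hessians change rapidly.

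\subsection{Main Contribution: High-Order Rates from Gradients}

\begin{table}[t]
\caption{Error after $K$ oracle calls in $\ell_r$. The last two rows omit factors $K^{o(1)}$. The constant $\Lambda_r$ is the geometric mean of $L_1$ and $L_p$ defined in~\eqref{eq:E}. Algorithm~\ref{alg:main} also attains the rate in the first row, and the better of its two bounds is optimal, again up to $K^{o(1)}$.}
\label{tab:main}
\centering
\medskip
\small
\begin{tabular}{lccl}
\toprule
\bf Reference & \bf Oracle order & \bf Range & \bf Error\\
\midrule
\citet{nn,fw} & $1$ & $r\ge2$ & $L_1R^2/K^{1+2/r}$\\
\citet{kg,chjjs} & $p$ & $r=2$ & $L_pR^{p+1}/K^{(3p+1)/2}$\\
\citet{cgm,dn} & $p$ & $r\ge2$ & $L_pR^{p+1}/K^{p+(p+1)/r}$\\
\midrule
\bf Algorithm~\ref{alg:main} & $1$ & $r\ge p+1$ & $\dfrac{L_1R^2}{K^2}+\dfrac{L_pR^{p+1}}{K^{p+(p+1)/r}}$\\[3mm]
\bf Algorithm~\ref{alg:main} & $1$ & $2\le r\le p+1$ & $\dfrac{L_1R^2}{K^2}+\dfrac{\Lambda_rR^{r}}{K^{r}}$\\
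\bottomrule
\end{tabular}
\end{table}

These results leave a basic question unanswered:
\begin{center}
\em Can a method that evaluates only gradients profit from the smoothness assumption\\ of tensor methods, and if so, by how much?
\end{center}
We answer it for all $p\ge2$ and $2\le r\le\infty$, up to a factor $K^{o(1)}$; see Table~\ref{tab:main}. The upper bound is Theorem~\ref{thm:main} and the lower bound is Theorem~\ref{thm:lower}. They have three consequences.
\begin{enumerate}
\item For fixed $L_1$, $L_p$ and $R$, the rate $K^{-2+o(1)}$ holds in every $\ell_r$ with $r\ge2$, with no dependence on the dimension. It also holds in every UMD space.
\item If $p+1\le r$, gradients achieve the optimal $p$-th order rate, apart from the additive term $L_1R^2/K^2$. Unless this term dominates, evaluating higher derivatives reduces the worst-case error by at most a factor $K^{o(1)}$.
\item If $p+1>r$, smoothness helps only through the interpolated constant $\Lambda_r$, which corresponds to derivative order $r-1$. The absence of any gain in Euclidean spaces is the case $r=2$ of this statement.
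\end{enumerate}
As an application, we minimize the largest eigenvalue of an affine matrix function over a box with $(1/\epsilon)^{1+o(1)}$ gradients of its softmax approximation (Corollary~\ref{cor:eig}).

The factor $K^{o(1)}$ is $\exp(\cO_p(\sqrt{\log K\log\log K}))$, and we do not know whether it can be removed. Our lower bounds concern deterministic methods.

Section~\ref{sec:prelim} states the assumptions. Section~\ref{sec:existing} recalls adaptive first-order methods and explains where their analysis stops. Section~\ref{sec:method} develops our method, and Section~\ref{sec:lower} gives the lower bounds. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the given norm and $\norm{\cdot}_*$ for its dual. The exponent conjugate to $r$ is $r'$, and $1/\infty=0$. Products, quotients, powers and inequalities of vectors are coordinatewise. The symbols $\xi_1,\xi_2,\ldots$ denote independent uniform random signs. Positive constants $C_p,c_p$ depend only on $p$ and may change from line to line.

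\begin{assumption}\label{ass:f}
The function $f$ is convex and $p$ times continuously differentiable on $\R^d$, where $p\ge2$. There are $L_1,L_p>0$ such that, for $j\in\{1,p\}$ and all $x,y,h_1,\ldots,h_j$,
\[
\left|(\nabla^jf(x)-\nabla^jf(y))[h_1,\ldots,h_j]\right|\le L_j\norm{x-y}\norm{h_1}\cdots\norm{h_j}.
\]
\end{assumption}

\begin{assumption}\label{ass:X}
The set $X$ is closed and convex, contains $0$, and lies in the ball $\{\norm{x}\le R\}$.
\end{assumption}

We fix a solution $x^*$ of~\eqref{eq:main}. Unconstrained problems with a solution within distance $R$ of the starting point are covered by taking $X$ to be the ball.

\begin{assumption}\label{ass:norm}
For some $r\in[2,\infty]$, one of the following holds.
\begin{itemize}
\item[(a)] The norm is the $\ell_r$ norm.
\item[(b)] The norm has cotype $r$ with constant $\alpha$ and has UMD constant $\beta$. That is,
\[
\Big(\sum_j\norm{v_j}^r\Big)^{2/r}\le\alpha^2\,\E\Big\|\sum_j\xi_jv_j\Big\|^2,
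\qquad
\E\Big\|\sum_j\theta_jd_j\Big\|^2\le\beta^2\,\E\Big\|\sum_jd_j\Big\|^2
\]
for all finite sequences of vectors $v_j$, signs $\theta_j$ and martingale differences $d_j$. For $r=\infty$, the first expression means $\max_j\norm{v_j}^2$.
\end{itemize}
\end{assumption}

Every norm has cotype $\infty$ with $\alpha=1$. For Schatten norms with a fixed index $r\in[2,\infty)$, both $\alpha$ and $\beta$ are independent of the dimension. We use two standard facts \citep{hnvw}. A norm and its dual have the same UMD constant. In any norm, a sum $U=\sum_j\xi_jv_j$ satisfies the Kahane--Khintchine inequality $\E\norm{U}^s\le(s\,\E\norm{U}^2)^{s/2}$ for $s\ge2$.

\begin{definition}
A first-order oracle call at $x$ returns $f(x)$ and $\nabla f(x)$. A deterministic method chooses each query, and its output, as a function of the previous answers and of $X$, the norm, and the constants above.
\end{definition}

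For real $s\in[2,p+1]$ define
\begin{equation}\label{eq:E}
\Lambda_s=L_1^{\frac{p+1-s}{p-1}}L_p^{\frac{s-2}{p-1}},
\qquad
\cE(K)=\frac{L_1R^2}{K^2}+\min_{2\le s\le\min\{p+1,\,r\}}\frac{\Lambda_sR^s}{K^{s-1+s/r}}.
\end{equation}
We will show that $\cE(K)$ is the minimax error in $\ell_r$, up to $K^{o(1)}$. An equivalent formula is
\begin{equation}\label{eq:E2}
\cE(K)=\frac{L_1R^2}{K^2}+\frac{L_1R^2}{K^{1+2/r}}\min\{1,\vartheta\}^{\min\{p+1,r\}-2},
\qquad
\vartheta=\frac{R\,(L_p/L_1)^{1/(p-1)}}{K^{1+1/r}}.
\end{equation}

For a function $F$ satisfying Assumption~\ref{ass:f}, we use the second difference and the Bregman divergence
\[
\delta_F(x;h)=F(x+h)+F(x-h)-2F(x),\qquad D_F(y,x)=F(y)-F(x)-\ip{\nabla F(x)}{y-x}.
\]
The second difference is convex and even in $h$ and vanishes at $h=0$. It satisfies
\begin{equation}\label{eq:delta}
0\le\delta_F(x;h)\le L_1\norm{h}^2,\qquad t\,\delta_F(x;h)\le\delta_F(x;th)\quad\text{for }t\ge1.
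\end{equation}

\section{Adaptive First-Order Methods}\label{sec:existing}

\subsection{Online Learning with Hints}

A \emph{learner} plays $N$ rounds of the following game \citep{rs}. In round $k$ it receives a hint $\hat g_k$, chooses $z_k\in X$, and then receives a vector $g_k$. The hint errors and the regret are
\[
\gamma_k=g_k-\hat g_k,\qquad \Reg=\max_{x\in X}\sum_{k=1}^N\ip{g_k}{z_k-x}.
\]
Such learners yield accelerated methods \citep{jrgs}. We combine them with a line search, a device that goes back to Nemirovski's first accelerated methods; see \citet{nggd}.

\begin{lemma}\label{lem:search}
Let $F$ satisfy Assumption~\ref{ass:f}, let $u,v\in X$, and let $0<\zeta\le L_1R^2$. With at most $5+\log_2(L_1R^2/\zeta)$ gradients of $F$, one can find a point $x=\Search(F,u,v)$ on the segment $[u,v]$ such that
\begin{equation}\label{eq:search}
\ip{\nabla F(x)}{u-x}\ge0,\qquad\ip{\nabla F(x)}{v-x}\ge-\zeta.
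\end{equation}
In particular, $F(x)\le F(u)$.
\end{lemma}

The basic scheme sets $\hat g_k=\nabla f(y_{k-1})$, $y_k=\Search(f,y_{k-1},z_k)$ and $g_k=\nabla f(y_k)$. Convexity and~\eqref{eq:search} give $f(y_N)-f^*\le\zeta+\Reg/N$. In $\ell_r$, learners of AdaGrad type \citep{dhs} have regret of order
\begin{equation}\label{eq:square}
R\,\Big\|\Big(\sum_k\gamma_k^2\Big)^{1/2}\Big\|_{r'}.
\end{equation}

\subsection{The Obstacle to Acceleration}

Smoothness gives $\sum_k\norm{\gamma_k}_{r'}^2\le2L_1(f(y_0)-f^*)$. If the vectors $\gamma_k$ have disjoint supports, quantity~\eqref{eq:square} can still grow like $N^{1/2-1/r}$. This growth accounts for the rate $K^{-1-2/r}$.

The growth disappears if one diagonal matrix of small trace dominates all Hessians of $f$. Accelerated AdaGrad methods then converge on a box at rate $K^{-2}$ \citep{env}. For quadratics, such a matrix exists with trace $\cO(L_1)$ by the $\pi/2$ theorem \citep{n98}. Assumption~\ref{ass:f} does not provide one. For example, $f(x)=\log\sum_ie^{x_i}$ has $L_1,L_p\le C_p$ in $\ell_\infty$. Yet each diagonal entry of its Hessian equals $1/4$ somewhere in the box of radius $\log d$, so a common majorant has trace at least $d/4$.

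Acceleration on a box is also known for bilinear problems \citep{sherman,jt}. These methods build a regularizer from the entries of the underlying matrices, which a gradient oracle does not reveal.

\section{A Near-Optimal Gradient Method}\label{sec:method}

\subsection{The Key Idea}

We show that new curvature can appear only at the expense of a decrease in the objective. Like \citet{kg}, we leave the cost of an individual iteration uncontrolled and charge the total to a global budget. A related accounting, in which model updates are charged to the movement of the iterates, is used for matrix games by \citet{kos}.

By duality, bounding~\eqref{eq:square} amounts to bounding a sum of second differences $\sum_k\delta_f(y_{k-1};h_k)$. These have $N$ different base points and $N$ different directions. We reduce them to one second difference and apply the bound $L_1$ to it. The reduction alternates two operations along a tree: moving several second differences to a common base point, and merging those that share a base point.

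\subsection{Merging and Moving Second Differences}

The merging step is the only place where we use the Lipschitz $p$-th derivative.

\begin{lemma}\label{lem:merge}
Let $F$ satisfy Assumption~\ref{ass:f}. Let $h_1,\ldots,h_b$ be finitely valued random vectors, each symmetric conditionally on its predecessors, whose sum $S$ is symmetric. Then, for all $a\in\R^d$ and $s\in[2,p+1]$,
\[
\sum_{j=1}^b\E\,\delta_F(a;h_j)\le\E\,\delta_F(a;p2^pS)+b\Lambda_s\,\E\norm{S}^s.
\]
\end{lemma}

Convexity allows us to move a second difference from the interior of a segment to an endpoint, at the cost of a Bregman divergence. It does not allow a move from one endpoint to the other. We therefore average the objective along segments. Fix integers $b\ge2$ and $\ell\ge1$, and set
\[
N=b^\ell,\qquad n=\lceil\log_2N\rceil,\qquad\lambda=\frac{1}{4n\ell}.
\]
Let $w_i=2^{-i-1}$ for $0\le i<n$ and $w_n=2^{-n}$, so that $\sum_iw_i=1$. Let $\mu_i=(1-\lambda)^{n-i}$ and $\bar\mu=\sum_iw_i\mu_i$. The \emph{radial average} of $F$ with anchor $a$ is
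\[
(\cS_aF)(x)=\sum_{i=0}^nw_iF\big(a+\mu_i(x-a)\big).
\]
Since $0<\mu_i\le1$, it satisfies Assumption~\ref{ass:f} with the same constants as $F$. Its gradient costs $n+1$ gradients of $F$.

\begin{lemma}\label{lem:move}
Let $F$ satisfy Assumption~\ref{ass:f} and let $G=\cS_aF$. Then, for all $x,h\in\R^d$,
\[
\delta_G(x;h)\le\delta_F(a;h/\lambda)+D_G(a,x)+\frac{L_1\norm{h}^2}{N}.
\]
\end{lemma}

The distance between $a$ and $x$ does not enter this bound.

\subsection{Recursive Descent}

\begin{algorithm}[t]
\caption{$\Descend(F,a,t)$}\label{alg:descend}
\begin{algorithmic}[1]
\State {\bf input:} function $F$, anchor $a\in X$, height $t\ge0$
\If{$t=0$}
\State send the hint $\nabla F(a)$ to the learner and receive $z\in X$
\State $y=\Search(F,a,z)$
\State send $\nabla F(y)$ to the learner and \Return $y$
\EndIf
\State $G=\cS_aF$, $y_0=a$
\For{$j=1,\ldots,b$}
\State $a_j=\Search(G,y_{j-1},a)$\label{line:back}
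\State $y_j=\Descend(G,a_j,t-1)$
\EndFor
\State \Return $a+\bar\mu(y_b-a)$
\end{algorithmic}
\end{algorithm}

The call $\Descend(f,x,\ell)$ to Algorithm~\ref{alg:descend} generates a complete $b$-ary tree of recursive calls. One learner is shared by the whole tree, and the leaves $k=1,\ldots,N$ are its rounds. The search back toward the anchor on line~\ref{line:back} lets us bound the divergence in Lemma~\ref{lem:move} by the decrease of the objective.

We identify a node $\nu$ with its interval of leaves and write $\cT_t$ for the set of nodes of height $t$. The next definition replaces~\eqref{eq:square} by a quantity that makes sense in any norm. The randomness in it is used only in the analysis.

\begin{definition}\label{def:test}
Let $u_1,\ldots,u_N$ be finitely valued random vectors and let $U_\nu=\sum_{k\in\nu}u_k$. They form a \emph{test sequence} if every $U_\nu$ is symmetric conditionally on the vectors $u_k$ that precede $\nu$, and
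\begin{equation}\label{eq:test}
\sum_{\nu\in\cT_t}\E\norm{U_\nu}^s\le s^s|\cT_t|^{1-s/r}\qquad\text{for all $t$ and all finite $s\in[2,r]$}.
\end{equation}
We denote by $V(\gamma)$ the supremum of $\sum_k\E|\ip{\gamma_k}{u_k}|$ over all test sequences.
\end{definition}

\begin{theorem}\label{thm:tree}
Let Assumptions~\ref{ass:f} and~\ref{ass:X} hold, and let $x\in X$. Compute $y=\Descend(f,x,\ell)$ with any learner and with $\zeta=\Delta/(8N)$, where $0<\Delta\le L_1R^2$. Then $y\in X$ and $f(y)\le f(x)$. If $f(x)-f^*\le\Delta$, then also
\begin{equation}\label{eq:gap}
f(y)-f^*\le\frac{3\Delta}{8}+\frac{\Reg}{N},
\end{equation}
and, for $A=p2^p/\lambda$, every $\varrho>0$ and every $s\in[2,\min\{p+1,r\}]$,
\begin{equation}\label{eq:V}
V(\gamma)\le\frac{s^s\ell bA^\ell}{\varrho}\left(\Delta+L_1\varrho^2+\Lambda_sN^{1-s/r}\varrho^s\right).
\end{equation}
\end{theorem}

\subsection{The Learner}

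Set $\kappa=28\ell^2$ under Assumption~\ref{ass:norm}(a) and $\kappa=8\alpha\beta^2$ under Assumption~\ref{ass:norm}(b).

\begin{theorem}\label{thm:learner}
Let Assumptions~\ref{ass:X} and~\ref{ass:norm} hold. For every $\Theta>0$ there is a deterministic learner such that, for every sequence of inputs, $V(\gamma)\le\Theta$ implies $\Reg\le\kappa R\Theta$.
\end{theorem}

In $\ell_r$ the learner is a version of AdaGrad with hints. Let $\eta=1/(4\ell^2\Theta)$ and $\Gamma_k=(\sum_{j\le k}\gamma_j^2)^{1/2}$. Let $\phi(t)=|t|^r/r$, with $\phi=0$ if $r=\infty$. Using the convention $0^0=1$, the learner plays
\begin{equation}\label{eq:adagrad}
\frac{z_k}{R}\in\Argmin_{z\in X/R}\Big\{\eta\Big\langle\hat g_k+\sum_{j<k}g_j,z\Big\rangle+\psi_{k-1}(z)\Big\},
\qquad
\psi_k(z)=\sum_{i=1}^d\Big(\phi(z_i)+\frac{(\eta\Gamma_{k,i})^{2-r'}}{2}z_i^2\Big).
\end{equation}
For $r=\infty$ and a box $X$, this takes $\cO(d)$ operations. In case~(b) we add hints and constraints to the ZigZag learner of \citet{frs}. That construction bounds the number of oracle calls only, and we do not claim that it is computationally efficient.

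\subsection{The Complete Method}

\begin{algorithm}[t]
\caption{Recursive Gradient Method}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf parameters:} $b\ge2$, $\ell\ge1$, $L_1$, $R$
\State $x^1\in\Argmin_{x\in X}\ip{\nabla f(0)}{x}$
\For{$j=1,\ldots,2n$}
\State $\Delta=2^{-j}L_1R^2$, $\zeta=\Delta/(8N)$
\State start a new learner from Theorem~\ref{thm:learner} with $\Theta=N\Delta/(8\kappa R)$
\State $x^{j+1}=\Descend(f,x^j,\ell)$
\EndFor
\State {\bf output:} $\hat x=x^{2n+1}$
\end{algorithmic}
\end{algorithm}

Theorems~\ref{thm:tree} and~\ref{thm:learner} show that one call to $\Descend$ halves the error bound, as long as that bound is not too small. Algorithm~\ref{alg:main} repeats this step.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:norm} hold, and let $K$ exceed an absolute constant. Choose
\[
\ell=\left\lceil\sqrt{\log K/\log\log K}\right\rceil,\qquad b=\left\lfloor K^{1/\ell}/(\log_2K)^2\right\rfloor.
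\]
Then Algorithm~\ref{alg:main} evaluates at most $K$ gradients of $f$. In case~(a), its output satisfies
\[
f(\hat x)-f^*\le\exp\left(C_p\sqrt{\log K\log\log K}\right)\cE(K).
\]
In case~(b), the same bound holds with the additional factor $(\alpha\beta^2)^{p+1}$.
\end{theorem}

The constant $C_p$ depends on neither $r$ nor $d$. The algorithm uses neither $p$ nor $L_p$, so a single run satisfies the bound for every order at which $f$ is smooth.

Large values of $p$ are useful for smoothed nonsmooth problems, where $L_p$ grows as the target accuracy improves.

\begin{corollary}\label{cor:eig}
Let $X$ satisfy Assumption~\ref{ass:X} in $\ell_r$, $2\le r\le\infty$. Let $A_0,\ldots,A_d$ be symmetric $m\times m$ matrices, $m\ge2$, such that $\norm{\sum_{i\ge1}x_iA_i}_{\mathrm{op}}\le L\norm{x}_r$ for all $x$. For every $\tau>0$, the function $\lambda_{\max}(A_0+\sum_ix_iA_i)$ can be minimized over $X$ to accuracy $\epsilon$ with
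\[
\cO_\tau\left(1+(LR\log m/\epsilon)^{1+\tau}\right)
\]
gradients of its softmax approximation.
\end{corollary}

For $r=\infty$, the same smoothing \citep{n07} combined with the classical rate gives exponent $2$. \citet{sherman} obtains exponent $1$ on a box for diagonal matrices, using their entries. \citet{jt} obtain exponent $1$ for general matrices, with $\norm{\sum_{i\ge1}|A_i|}_{\mathrm{op}}$ in place of $L$. That quantity can exceed $L$ by a factor $\sqrt d$, as it does for anticommuting involutions.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $p\ge2$, $r\in[2,\infty]$, $L_1,L_p,R>0$, $K\ge1$ and $d\ge4K(K+2)$. For every deterministic method that makes $K$ first-order oracle calls, there is a function $f$ satisfying Assumption~\ref{ass:f} in $\ell_r$, with a global minimizer of norm at most $R$, for which the output satisfies
\[
f(\hat x)-f^*\ge\frac{c_p\,\cE(K)}{\log^{2p}(K+1)}.
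\]
If $p+1\le r$, the bound with only the second term of $\cE(K)$ holds even when each call returns derivatives of all orders.
\end{theorem}

For $p+1\le r$, the two terms come from known types of hard functions: a quadratic chain, and a smoothed maximum with offsets \citep{ny,gn,cgm}. For $p+1>r$, neither type is hard enough. We place a short, nearly quadratic chain inside each argument of the maximum and optimize its length.

Finally, some condition on the norm is necessary in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:l1}
Let $d\ge(K+1)2^{K+2}$. For every deterministic method that makes $K$ first-order oracle calls, there is a convex quadratic on $\ell_1^d$, with $L_1\le12$ and a minimizer of norm $1$, on which the error is at least $1/(K+1)$.
\end{proposition}

\begin{thebibliography}{99}\small
\bibitem[Arjevani et al.(2019)]{ass} Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178, 2019.
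\bibitem[Burkholder(1984)]{burk} D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 12, 1984.
\bibitem[Carmon et al.(2022)]{chjjs} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. \emph{NeurIPS}, 2022.
\bibitem[Contreras et al.(2025)]{cgm} J.~P. Contreras, C.~Guzm\'an, and D.~Mart\'inez-Rubio. Non-Euclidean high-order smooth convex optimization. \emph{COLT}, 2025.
\bibitem[Doikov and Nesterov(2023)]{dn} N.~Doikov and Yu.~Nesterov. Affine-invariant contracting-point methods for convex optimization. \emph{Math. Program.}, 198, 2023.
\bibitem[Dorn(2026)]{dorn} Y.~Dorn. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.
\bibitem[Duchi et al.(2011)]{dhs} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
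\bibitem[Ene et al.(2021)]{env} A.~Ene, H.~L. Nguyen, and A.~Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. \emph{AAAI}, 2021.
\bibitem[Foster et al.(2017)]{frs} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. ZigZag: a new approach to adaptive online learning. \emph{COLT}, 2017.
\bibitem[Frank and Wolfe(1956)]{fw} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.
\bibitem[Garg et al.(2021)]{gkns} A.~Garg, R.~Kothari, P.~Netrapalli, and S.~Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. \emph{NeurIPS}, 2021.
\bibitem[Guzm\'an and Nemirovski(2015)]{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem[Hyt\"onen et al.(2016--2017)]{hnvw} T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis. \emph{Analysis in Banach Spaces}, volumes I and II. Springer, 2016--2017.
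\bibitem[Jambulapati and Tian(2023)]{jt} A.~Jambulapati and K.~Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. \emph{NeurIPS}, 2023.
\bibitem[Joulani et al.(2020)]{jrgs} P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari. A simpler approach to accelerated optimization: iterative averaging meets optimism. \emph{ICML}, 2020.
\bibitem[Karmarkar et al.(2026)]{kos} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.
\bibitem[Kovalev and Gasnikov(2022)]{kg} D.~Kovalev and A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. \emph{NeurIPS}, 2022.
\bibitem[Loginov et al.(2026)]{loginov} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
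\bibitem[Mart\'inez-Rubio et al.(2026)]{mbgm} D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
\bibitem[Nemirovski and Nesterov(1985)]{nn} A.~Nemirovski and Yu.~Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.}, 25, 1985.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(1983)]{n83} Yu.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.
\bibitem[Nesterov(1998)]{n98} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9, 1998.
\bibitem[Nesterov(2007)]{n07} Yu.~Nesterov. Smoothing technique and its applications in semidefinite optimization. \emph{Math. Program.}, 110, 2007.
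\bibitem[Nesterov(2021)]{n21} Yu.~Nesterov. Superfast second-order methods for unconstrained convex optimization. \emph{J. Optim. Theory Appl.}, 191, 2021.
\bibitem[Nesterov et al.(2021)]{nggd} Yu.~Nesterov, A.~Gasnikov, S.~Guminov, and P.~Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optim. Methods Softw.}, 36, 2021.
\bibitem[Rakhlin and Sridharan(2013)]{rs} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem[Sherman(2017)]{sherman} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \emph{STOC}, 2017.
\end{thebibliography}

\newpage
\appendix
\part*{Appendix}

\section{Proof of Lemma~\ref{lem:search}}

Let $\varphi(t)=F(u+t(v-u))$. Its derivative is nondecreasing and $4L_1R^2$-Lipschitz. If $\varphi'(0)\ge0$, take $t=0$. Otherwise, if $\varphi'(1)\le0$, take $t=1$. In the remaining case, bisection finds $t<t'$ with $\varphi'(t)\le0<\varphi'(t')$ and $t'-t\le\zeta/(4L_1R^2)$, so that $\varphi'(t)\ge-\zeta$. At $x=u+t(v-u)$, the two inner products in~\eqref{eq:search} equal $-t\varphi'(t)$ and $(1-t)\varphi'(t)$. Both inequalities hold in all three cases.\qed

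\section{Proof of Lemma~\ref{lem:merge}}

For vectors $v$ and $h$, the sum
\[
\sum_{i=0}^{p-1}(-1)^i\binom{p-1}{i}\delta_F(a+iv;h)
\]
is, up to sign, a mixed finite difference of $F$ with $p-1$ steps $v$ and two steps $h$. Write $p$ of these differences as an integral of $\nabla^pF[v,\ldots,v,h]$ over the unit cube, and apply the Lipschitz condition to the last one. This bounds the absolute value of the sum by $L_p\norm{v}^{p-1}\norm{h}^2$.

Isolating the term $i=0$ and using~\eqref{eq:delta}, we get
\begin{equation}\label{eq:extra}
\delta_F(a;h)\le\sum_{i=1}^{p-1}\binom{p-1}{i}\delta_F(a+iv;h)+\min\{L_1,L_p\norm{v}^{p-1}\}\norm{h}^2.
\end{equation}
The minimum is at most the weighted geometric mean $\Lambda_s\norm{v}^{s-2}$.

Let $S_j=h_1+\dots+h_j$ and $S_0=0$. For $1\le i\le p-1$, conditional symmetry and~\eqref{eq:delta} give
\[
\E\,\delta_F(a+iS_{j-1};h_j)\le\E\,\delta_F(a+iS_{j-1};ih_j)=2\,\E\left[F(a+iS_j)-F(a+iS_{j-1})\right].
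\]
Since $S$ is symmetric, the sum of the right-hand sides over $j$ equals $\E\,\delta_F(a;iS)$, which is at most $\E\,\delta_F(a;pS)$. Applying~\eqref{eq:extra} with $v=S_{j-1}$ and $h=h_j$, we obtain
\[
\sum_j\E\,\delta_F(a;h_j)\le2^p\,\E\,\delta_F(a;pS)+\Lambda_s\sum_j\E\left[\norm{S_{j-1}}^{s-2}\norm{h_j}^2\right].
\]
By~\eqref{eq:delta}, the first term is at most $\E\,\delta_F(a;p2^pS)$.

The sequence $S_j$ is a martingale, so $\E\norm{S_j}^s\le\E\norm{S}^s$. The vector $2h_j$ is the difference of $S_{j-1}+h_j$ and $S_{j-1}-h_j$, which have the same law. Hence $\E\norm{h_j}^s\le\E\norm{S}^s$ as well. By H\"older's inequality, each expectation in the last sum is at most $\E\norm{S}^s$.\qed

\section{Proof of Lemma~\ref{lem:move}}

Let $x_i=a+\mu_i(x-a)$. For $i<n$ we have $x_i=\lambda a+(1-\lambda)x_{i+1}$. Convexity gives
\begin{align*}
F(x_i\pm h)&\le\lambda F(a\pm h/\lambda)+(1-\lambda)F(x_{i+1}),\\
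F(x_i)&\ge F(x_{i+1})+\lambda\ip{\nabla F(x_{i+1})}{a-x_{i+1}}.
\end{align*}
Therefore
\[
\delta_F(x_i;h)\le\lambda\,\delta_F(a;h/\lambda)+2\lambda D_F(a,x_{i+1}).
\]
From the definition of $G$,
\[
D_G(a,x)=\sum_{i=0}^nw_iD_F(a,x_i),\qquad
\delta_G(x;h)=\sum_{i=0}^nw_i\delta_F(x_i;\mu_ih)\le\sum_{i=0}^nw_i\delta_F(x_i;h).
\]
Use $w_i\le2w_{i+1}$ for $i<n$, and bound the term $i=n$ by~\eqref{eq:delta}. This gives
\[
\delta_G(x;h)\le\lambda\,\delta_F(a;h/\lambda)+4\lambda D_G(a,x)+w_nL_1\norm{h}^2.
\]
It remains to note that $4\lambda\le1$ and $w_n\le1/N$.\qed

\section{Proof of Theorem~\ref{thm:tree}}

For a node $\nu$, let $F_\nu$, $a_\nu$ and $y_\nu$ be its function, anchor and output. Put $\Delta_\nu=F_\nu(a_\nu)-F_\nu(y_\nu)$. All anchors and outputs are convex combinations of points of $X$, and all functions $F_\nu$ satisfy Assumption~\ref{ass:f}.

\paragraph{Monotonicity.}
At a leaf, $\Delta_\nu\ge0$ by Lemma~\ref{lem:search}. At an internal node, in the notation of Algorithm~\ref{alg:descend}, induction on the height and Lemma~\ref{lem:search} give
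\begin{equation}\label{eq:monotone}
F(a)=G(a_1)\ge G(y_1)\ge G(a_2)\ge\dots\ge G(y_b)\ge F\big(a+\bar\mu(y_b-a)\big).
\end{equation}
The last step is Jensen's inequality. Thus the intervals $[F_\nu(y_\nu),F_\nu(a_\nu)]$ of the children lie inside the interval of their parent and have disjoint interiors. In particular, $f(y)\le f(x)$. From now on assume $f(x)-f^*\le\Delta$. Then
\begin{equation}\label{eq:budget}
f(y)\le F_\nu(y_\nu)\le F_\nu(a_\nu)\le f(x),\qquad\sum_{\nu\in\cT_t}\Delta_\nu\le\Delta\quad\text{for every }t.
\end{equation}

\paragraph{Proof of~\eqref{eq:gap}.}
At an internal node, convexity gives $G(x^*)\le(1-\bar\mu)F(a)+\bar\mu F(x^*)$. By~\eqref{eq:budget},
\[
f(x)-G(x^*)\ge\bar\mu\,\big(f(x)-F(x^*)\big).
\]
Since $\bar\mu^\ell\ge1-n\ell\lambda=3/4$, every leaf $k$ satisfies $F_k(x^*)\le f^*+\Delta/4$. Using~\eqref{eq:search}, convexity and~\eqref{eq:budget}, we get
\[
\ip{g_k}{z_k-x^*}\ge\ip{g_k}{y_k-x^*}-\zeta\ge F_k(y_k)-F_k(x^*)-\zeta\ge f(y)-f^*-\frac{3\Delta}{8}.
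\]
Averaging over $k$ proves~\eqref{eq:gap}.

\paragraph{Proof of~\eqref{eq:V}.}
Fix a test sequence and define
\[
W_t=\sum_{\nu\in\cT_t}\E\,\delta_{F_\nu}\big(a_\nu;\varrho A^{t-\ell}U_\nu\big).
\]
At a leaf $k$, convexity and~\eqref{eq:search} give, for every $h$,
\[
F_k(a_k+h)\ge F_k(y_k)+\ip{g_k}{h},\qquad F_k(a_k-h)\ge F_k(a_k)-\ip{\hat g_k}{h}.
\]
Add these inequalities, and then do the same with $-h$. We get $|\ip{\gamma_k}{h}|\le\delta_{F_k}(a_k;h)+\Delta_k$. Hence
\begin{equation}\label{eq:W0}
\varrho A^{-\ell}\sum_k\E|\ip{\gamma_k}{u_k}|\le W_0+\Delta.
\end{equation}

Now take $\nu\in\cT_t$ with $t\ge1$, and let $\nu_1,\ldots,\nu_b$ be its children. We again use the notation of Algorithm~\ref{alg:descend}. Line~\ref{line:back}, together with~\eqref{eq:search} and~\eqref{eq:monotone}, implies
\[
D_G(a,a_j)\le G(a)-G(a_j)+\zeta\le\Delta_\nu+\zeta.
\]
Put $h_j=\varrho A^{t-1-\ell}U_{\nu_j}$. Lemma~\ref{lem:move} gives
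\[
\delta_G(a_j;h_j)\le\delta_F(a;h_j/\lambda)+\Delta_\nu+\zeta+\frac{L_1\varrho^2}{N}\norm{U_{\nu_j}}^2.
\]
The vectors $h_j/\lambda$ satisfy the hypotheses of Lemma~\ref{lem:merge}. Since $A=p2^p/\lambda$, that lemma gives
\[
\sum_j\E\,\delta_F(a;h_j/\lambda)\le\E\,\delta_F\big(a;\varrho A^{t-\ell}U_\nu\big)+b\Lambda_s\varrho^s\,\E\norm{U_\nu}^s.
\]
Sum over $\nu\in\cT_t$ and use~\eqref{eq:test}, \eqref{eq:budget} and $N\zeta\le\Delta$. We obtain
\[
W_{t-1}\le W_t+(b+1)\Delta+4L_1\varrho^2+bs^s\Lambda_sN^{1-s/r}\varrho^s.
\]
At the root, \eqref{eq:delta} and~\eqref{eq:test} give $W_\ell\le4L_1\varrho^2$. Consequently,
\[
W_0+\Delta\le\big(1+\ell(b+1)\big)\Delta+4(\ell+1)L_1\varrho^2+\ell bs^s\Lambda_sN^{1-s/r}\varrho^s.
\]
The first two coefficients are at most $s^s\ell b$, because $s^s\ge4$ and $b\ge2$. Together with~\eqref{eq:W0}, this proves~\eqref{eq:V}.\qed

\section{Proof of Theorem~\ref{thm:learner}}

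Replacing $X$ by $X/R$, we may assume $R=1$. Write $G_k=g_1+\dots+g_k$.

\subsection*{Case (a)}

\paragraph{Regret bound.}
We show that learner~\eqref{eq:adagrad} has $\Reg\le7/\eta$ whenever $\eta\norm{\Gamma_N}_{r'}\le1$. Multiplying all its inputs by $\eta$, we may assume $\eta=1$ in this paragraph.

Let $\Phi_k(z)=\ip{G_k}{z}+\psi_k(z)$ and $\Phi_k^*=\min_X\Phi_k$. Since $\psi_k\ge\psi_{k-1}$, the optimality of $z_k$ gives, for all $z\in X$,
\begin{equation}\label{eq:ftrl}
\Phi_k(z)\ge\Phi_{k-1}^*+\ip{g_k}{z_k}-\left[\ip{\gamma_k}{z_k-z}-D_{\psi_{k-1}}(z,z_k)\right].
\end{equation}
Clarkson's inequality $\phi(\frac{u+v}{2})+\phi(\frac{u-v}{2})\le\frac{\phi(u)+\phi(v)}{2}$ implies $D_\phi(u,v)\ge2\phi(\frac{u-v}{2})$.

Fix a coordinate, drop its index, and put $t=z_k-z\in[-2,2]$. Its contribution to the bracket in~\eqref{eq:ftrl} is nonpositive if $\gamma_k=0$. Otherwise it is at most
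\[
\gamma_kt-2\phi(t/2)-\tfrac12\Gamma_{k-1}^{2-r'}t^2
\le2\gamma_k^2\max\{|\gamma_k|,\Gamma_{k-1}\}^{r'-2}
\le3\gamma_k^2\Gamma_k^{r'-2}
\le6\big(\Gamma_k^{r'}-\Gamma_{k-1}^{r'}\big).
\]
For the first step, use the quadratic term when $\Gamma_{k-1}\ge|\gamma_k|$. Otherwise use Young's inequality, or $|t|\le2$ if $r=\infty$. The last step follows from the concavity of $u\mapsto u^{r'/2}$.

Summing over coordinates and rounds, and using $\Phi_0^*\ge0$ and H\"older's inequality, we get
\[
\Reg\le\max_X\psi_N+6\norm{\Gamma_N}_{r'}^{r'}\le\tfrac12+\tfrac12\norm{\Gamma_N}_{r'}^{2-r'}+6\norm{\Gamma_N}_{r'}^{r'}\le7.
\]

\paragraph{A test sequence.}
It remains to prove $\norm{\Gamma_N}_{r'}\le4\ell^2V(\gamma)$. Choose $\sigma\ge0$ with $\norm{\sigma}_r=1$ and $\ip{\Gamma_N}{\sigma}=\norm{\Gamma_N}_{r'}$. Let $v_k=\sigma\gamma_k/\Gamma_N$, with $0/0=0$, and let $\sigma_\nu=(\sum_{k\in\nu}v_k^2)^{1/2}$. Then
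\[
\gamma_kv_k\ge0,\qquad\sum_k\ip{\gamma_k}{v_k}=\norm{\Gamma_N}_{r'},\qquad\sum_{\nu\in\cT_t}\sigma_\nu^2\le\sigma^2.
\]
Since $r\ge2$, the last relation shows that the sequence $(\norm{\sigma_\nu}_r)_{\nu\in\cT_t}$ has $\ell_r$ norm at most $1$. By H\"older's inequality,
\begin{equation}\label{eq:sigma}
\sum_{\nu\in\cT_t}\norm{\sigma_\nu}_r^s\le|\cT_t|^{1-s/r}\qquad\text{for finite }s\in[2,r].
\end{equation}

Define $u_k=\xi_k\chi_kv_k$ successively, with masks $\chi_k\in\{0,1\}^d$ chosen as follows. For a proper ancestor $\nu$ of leaf $k$, let $P_{\nu,k}$ be the sum of $U_{\nu'}$ over the children $\nu'$ of $\nu$ that end before $k$. Set $\chi_{k,i}=1$ if and only if $|(P_{\nu,k})_i|\le2\ell\sigma_{\nu,i}$ for all $\ell$ proper ancestors $\nu$. This sequence has three properties.

First, reversing all signs $\xi_k$ with $k\in\nu$ leaves the masks inside $\nu$ unchanged. This follows by induction on $k$: the tests at proper ancestors of $\nu$ involve only leaves before $\nu$, and the sums in the other tests change sign. Hence $U_\nu$ is conditionally symmetric.

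Second, $|U_\nu|\le(1+2\ell t)\sigma_\nu\le3\ell^2\sigma_\nu$ for $\nu\in\cT_t$. This is clear for $t=0$. For $t\ge1$, fix a coordinate $i$ and consider the last child whose sum is nonzero in that coordinate. The earlier children sum to at most $2\ell\sigma_{\nu,i}$ in absolute value, by the definition of the masks. The child itself is bounded by induction.

Third, the $u_k$ are martingale differences with $|u_k|\le|v_k|$, so $\E P_{\nu,k}^2\le\sigma_\nu^2$. Chebyshev's inequality and a union bound give $\E\chi_{k,i}\ge3/4$. Since $\gamma_kv_k\ge0$,
\[
\sum_k\E|\ip{\gamma_k}{u_k}|=\sum_k\E\ip{\gamma_k}{\chi_kv_k}\ge\tfrac34\norm{\Gamma_N}_{r'}.
\]

By the first two properties and~\eqref{eq:sigma}, the vectors $u_k/(3\ell^2)$ form a test sequence. The third property gives the required bound on $\norm{\Gamma_N}_{r'}$.

\subsection*{Case (b)}

Let $Y_k=\sum_{j\le k}\xi_j\gamma_j$ and $\tau=\alpha\beta\Theta$.

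\paragraph{A test sequence.}
We show that $V(\gamma)\le\Theta$ implies $\E\norm{Y_N}_*^2\le\tau^2$. By duality, there is an odd function $Z$ of $(\xi_1,\ldots,\xi_N)$ with $\E\norm{Z}^2\le1$ and $\E\ip{Y_N}{Z}=(\E\norm{Y_N}_*^2)^{1/2}$. Write its martingale decomposition as $Z=\sum_k\xi_kZ_k$, where $Z_k$ depends only on earlier signs. Put $v_k=\E Z_k=\E[\xi_kZ]$.

Let $\xi_k'$ be new independent signs. The products $\xi_k'\xi_k$ are independent uniform signs, independent of $(\xi_k)$. Jensen's inequality and the UMD inequality therefore give
\[
\E\Big\|\sum_k\xi_k'v_k\Big\|^2\le\E\Big\|\sum_k\xi_k'\xi_kZ_k\Big\|^2\le\beta^2.
\]
Set $u_k=\xi_kv_k/(\alpha\beta)$ and $U=\sum_ku_k$. The vectors $U_\nu$, $\nu\in\cT_t$, are independent and symmetric. By H\"older's inequality, the cotype inequality and the Kahane--Khintchine inequality,
\[
\sum_{\nu\in\cT_t}\E\norm{U_\nu}^s\le|\cT_t|^{1-s/r}\alpha^s\,\E\norm{U}^s\le s^s|\cT_t|^{1-s/r}.
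\]
So $(u_k)$ is a test sequence, and $(\E\norm{Y_N}_*^2)^{1/2}=\sum_k\ip{\gamma_k}{v_k}\le\alpha\beta V(\gamma)$.

\paragraph{The learner.}
We use the extremal-function construction of \citet{burk}. Let $c=\beta/\tau$ and $h(G)=\max_{x\in X}\ip{-G}{x}$. Define
\[
\Psi(G,Y)=\sup\E\Big[h\Big(G+\sum_jd_j\Big)-c\Big\|Y+\sum_j(-1)^jd_j\Big\|_*^2\Big],
\]
where the supremum is over finite, finitely valued martingale difference sequences with $\E d_1=0$.

The function $h$ is convex and subadditive, and $0\le h\le\norm{\cdot}_*$. Using $\norm{Y+Y'}_*^2\ge\frac12\norm{Y'}_*^2-\norm{Y}_*^2$ and the UMD inequality for the dual norm, we get
\begin{equation}\label{eq:Psi}
h(G)-c\norm{Y}_*^2\le\Psi(G,Y)\le h(G)+c\norm{Y}_*^2+\frac{\beta^2}{2c}.
\end{equation}
The function $\Psi$ is lower semicontinuous and has the following properties:
\begin{itemize}
\item[(i)] it is convex in $G$;
\item[(ii)] $\Psi(G+G',Y)\le\Psi(G,Y)+h(G')$;
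\item[(iii)] $\gamma\mapsto\Psi(G+\gamma,Y+\theta\gamma)$ is concave for each sign $\theta$.
\end{itemize}
The first two are inherited from $h$. For~(iii), write $\gamma$ as the mean of a two-valued random vector $\gamma'$. Take $d_j=\gamma'-\gamma$ for the index $j\in\{1,2\}$ with $(-1)^j=\theta$, and take the other of these two differences to be zero. Then continue with a nearly optimal sequence for the resulting point.

Let $\widetilde\Psi$ be the convolution of $\Psi$ with a smooth probability density supported on $\{\norm{G}_*\le\tau,\ \norm{Y}_*\le\tau\}$. It is smooth and satisfies (i)--(iii). Property~(ii) implies $-\nabla_G\widetilde\Psi\in X$. The learner plays
\[
z_k=-\E\,\nabla_G\widetilde\Psi(G_{k-1}+\hat g_k,Y_{k-1})\in X.
\]
Apply the tangent inequality from~(iii) and average over $\xi_k$, which removes the derivative in $Y$. Then apply~(i). This gives
\[
\E\widetilde\Psi(G_k,Y_k)\le\E\widetilde\Psi(G_{k-1}+\hat g_k,Y_{k-1})-\ip{\gamma_k}{z_k}\le\E\widetilde\Psi(G_{k-1},Y_{k-1})-\ip{g_k}{z_k}.
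\]
By~\eqref{eq:Psi},
\[
\widetilde\Psi(0,0)\le\tau+c\tau^2+\frac{\beta^2}{2c},\qquad\widetilde\Psi(G,Y)\ge h(G)-\tau-2c\tau^2-2c\norm{Y}_*^2.
\]
Summing over $k$ and using $\beta\ge1$, we conclude that
\[
\Reg=\sum_k\ip{g_k}{z_k}+h(G_N)\le2\tau+3c\tau^2+\frac{\beta^2}{2c}+2c\,\E\norm{Y_N}_*^2\le8\beta\tau=\kappa\Theta.
\]
\qed

\section{Proof of Theorem~\ref{thm:main}}

Let $H=24(p+1)^{p+1}\kappa\ell bA^\ell$ and $\epsilon=H^{p+1}\cE(N)$. Consider an iteration in which $\Delta\ge\epsilon$ and $f(x^j)-f^*\le\Delta$. Apply~\eqref{eq:V} with $\varrho=HR/N$ and with the value of $s$ that attains the minimum in $\cE(N)$. Both $L_1\varrho^2$ and $\Lambda_sN^{1-s/r}\varrho^s$ are at most $\epsilon$. Hence
\[
V(\gamma)\le\frac{3s^s\ell bA^\ell N\Delta}{HR}\le\frac{N\Delta}{8\kappa R}=\Theta.
\]
Theorem~\ref{thm:learner} gives $\Reg\le N\Delta/8$, and~\eqref{eq:gap} gives $f(x^{j+1})-f^*\le\Delta/2$.

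The initial point satisfies
\[
f(x^1)\le f(0)+\ip{\nabla f(0)}{x^*}+\frac{L_1R^2}{2}\le f^*+\frac{L_1R^2}{2}.
\]
No iteration increases $f$. By induction, $f(x^j)-f^*\le\max\{2^{-j}L_1R^2,\epsilon\}$ for all $j$. Since $2^{-2n}L_1R^2\le\cE(N)$, the output has error at most $\epsilon$.

Each iteration makes at most $3N$ searches, each using $\cO(n)$ gradients, and $2N$ further gradient evaluations. A gradient of any $F_\nu$ costs at most $(n+1)^\ell$ gradients of $f$. The total cost is therefore $\cO(Nn^2(n+1)^\ell)$. For large $K$, the stated parameters satisfy $b\ge2$, $n+1\le\log_2K$ and
\[
(\log_2K)^{2\ell}\le K/N\le2^\ell(\log_2K)^{2\ell}.
\]
So the cost is $\cO(K(\log_2K)^{2-\ell})$, which is at most $K$ once $K$ exceeds an absolute constant.

All exponents of $K$ in~\eqref{eq:E} are at most $p+1$, so $\epsilon\le(HK/N)^{p+1}\cE(K)$. Each of $\ell$, $b$, $A^\ell$ and $K/N$ is at most $\exp(C_p\sqrt{\log K\log\log K})$. Substituting the value of $\kappa$ completes the proof.\qed

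\section{Proof of Corollary~\ref{cor:eig}}

Let $\mu=\epsilon/(2\log m)$ and
\[
f(x)=\mu\log\tr\exp\Big(\Big(A_0+\sum_ix_iA_i\Big)\Big/\mu\Big).
\]
This function is convex and exceeds the largest eigenvalue by an amount in $[0,\epsilon/2]$.

For symmetric matrices $Y$ and $B$, let $Z(t)=\tr\exp(Y+tB)$. By Duhamel's formula, $Z^{(j)}(0)$ is the average of $\tr(e^{t_0Y}Be^{t_1Y}\cdots Be^{t_jY})$ over the simplex $\sum_it_i=1$, $t_i\ge0$. H\"older's inequality for Schatten norms gives $|Z^{(j)}(0)|\le\norm{B}_{\mathrm{op}}^jZ(0)$. Hence $|(\log Z)^{(j)}(0)|\le C_j\norm{B}_{\mathrm{op}}^j$. By polarization, $f$ satisfies Assumption~\ref{ass:f} for every $p$, with $L_j=C_jL^{j+1}/\mu^j$.

Put $T=LR/\mu$ and take $K\ge\max\{1,T^{1+2/p}\}$. Choosing $s=\min\{p+1,r\}$ in~\eqref{eq:E}, we get
\[
\cE(K)\le C_p\,\mu\left[(T/K)^2+K(T/K)^{p+1}\right]\le C_p\,\mu K^{-2/(p+2)}.
\]
By Theorem~\ref{thm:main}, the error in $f$ is at most $\epsilon/2$ once $K$ also exceeds a constant depending on $p$. Take $p\ge\max\{2,2/\tau\}$.\qed

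\section{Proof of Theorem~\ref{thm:lower}}

Call a differentiable function $\varphi\colon\R^M\to\R$ a \emph{chain} if, for $0\le k<M$, the gradient $\nabla\varphi(y)$ vanishes beyond coordinate $k+1$ whenever $y$ vanishes beyond coordinate $k$.

\paragraph{Reduction to chains.}
Let $\varphi$ be a convex chain with $K<M\le4K$. Select $M$ disjoint groups of $K+2$ coordinates of $\R^d$, and write $x_{(i)}$ for the $i$-th group of $x$. Define
\[
f(x)=\varphi(y(x)),\qquad y_i(x)=\ip{v_i}{x_{(i)}},\qquad\norm{v_i}_{r'}=1.
\]
The map $x\mapsto y(x)$ sends the unit $\ell_r$ ball onto the unit $\ell_r$ ball. So $f$ inherits the Lipschitz constants of $\varphi$, and a minimizer of $\varphi$ lifts to a minimizer of $f$ with the same norm.

Let $x^1,\ldots,x^K$ be the queries and $x^{K+1}$ the output. After seeing $x^k$, $k\le K$, choose $v_k$ orthogonal to $x^1_{(k)},\ldots,x^k_{(k)}$. At the end, choose each remaining $v_i$ orthogonal to the $i$-th groups of all $K+1$ points. Then $y_i(x^k)=0$ for $i\ge k$. Since $\varphi$ is a chain, the answer at $x^k$ depends only on $v_1,\ldots,v_k$, so the construction is consistent.

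It therefore suffices to bound $\varphi(y)-\min\varphi$ from below for $y$ supported on the first $K$ coordinates.

\paragraph{The quadratic term.}
Let $M=K+1$ and
\begin{equation}\label{eq:quad}
\varphi(y)=(y_1-1)^2+\sum_{i=1}^{M-1}(y_i-y_{i+1})^2.
\end{equation}
This chain vanishes at the all-ones vector $\mathbf 1$, whose norm is $M^{1/r}$. By the Cauchy--Schwarz inequality, it is at least $1/M$ when $y_M=0$. Its gradient is $8M^{1-2/r}$-Lipschitz and its Hessian is constant. Rescaling gives the lower bound $L_1R^2/(8M^2)$.

\paragraph{Blocks.}
Fix an integer $1\le m\le K$. Let $B=2\lceil K/m\rceil$ and $M=mB$, so that $2K\le M\le4K$. For $z\in\R^m$ define
\[
\psi(z)=\Big(1+m^{2/r-1}\sum_{i=1}^{m-1}(z_i-z_{i+1})^2\Big)^{1/2}-1-m^{1/r-1}z_1.
\]
This is a convex chain with $\psi(t\mathbf 1)=-m^{1/r-1}t$. By the Cauchy--Schwarz inequality, $\psi(z)\ge-1$ when $z_m=0$.

The linear map $z\mapsto m^{1/r-1/2}(z_i-z_{i+1})_i$ has norm at most $2$ from $\ell_r$ to $\ell_2$. The derivatives of $(1+\norm{\cdot}_2^2)^{1/2}$ of each positive order are bounded independently of the dimension. Hence the derivatives of $\psi$ of orders $1,\ldots,p+1$ along $\ell_r$-unit directions are at most $C_p$ in absolute value.

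\paragraph{A smooth maximum.}
Fix a smooth convex function $\chi$ with $\chi(t)=\max\{t,0\}$ for $|t|\ge1$. The function $(u,v)\mapsto v+\chi(u-v)$ is convex and lies between $\max\{u,v\}$ and $\max\{u,v\}+1$. Its two partial derivatives are nonnegative and sum to one. Compose it along a binary tree with $B+1$ leaves and depth $q=\lceil\log_2(B+1)\rceil$. The resulting function $\operatorname{smax}$ is convex and nondecreasing, and $\max\le\operatorname{smax}\le\max+q$.

The function $\operatorname{smax}$ is locally independent of every argument that lies more than $2q$ below the maximum. To see this, follow the path from that argument to the root. If the current value were never more than $1$ below the value of its sibling, it would grow by at most $2$ per level. The root would then be smaller than the maximum, which is impossible. So at some node the branch containing the argument is locally ignored.

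\paragraph{The hard function.}
Let $c=2q+2$. For $y=(y^1,\ldots,y^B)\in(\R^m)^B$ define the convex function
\[
\varphi(y)=\operatorname{smax}\big(\psi(y^1)-c,\ \psi(y^2)-2c,\ \ldots,\ \psi(y^B)-Bc,\ -(B+1)c\big).
\]

Its derivative of order $i\le p+1$ along a unit direction is at most $C_pq^{i-1}$ in absolute value. We prove this for all nodes of the binary tree, by induction on $i$. By the chain rule, the $i$-th derivative at a node is a convex combination of the $i$-th derivatives at its children, plus a bounded number of further terms. Each further term is a bounded multiple of a product of at least two lower derivatives whose orders sum to $i$. There are no such terms for $i=1$. For $i\ge2$, each of the $q$ levels adds at most $C_pq^{i-2}$. By polarization, $\varphi$ satisfies Assumption~\ref{ass:f} with both constants at most $C_pq^p$.

Suppose that $y$ vanishes beyond coordinate $k<M$, and let block $j$ contain coordinate $k+1$. The $j$-th argument of $\operatorname{smax}$ is at least $-1-jc$. All later arguments are at most $-(j+1)c$, so $\varphi$ is locally independent of the later blocks. Since $\psi$ is a chain, so is $\varphi$. For $k=K$ we have $j\le B/2+1$, and hence
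\[
\varphi(y)\ge-1-(B/2+1)c.
\]

At $y^*=(B+1)c\,m^{1-1/r}\mathbf 1$, the constant argument exceeds all others by at least $c$. So $\varphi$ is locally constant there, and $y^*$ is a global minimizer. Moreover,
\[
\norm{y^*}_r\le8qmB^{1+1/r},\qquad\varphi(y^*)\le-(B+1)c+q.
\]
On vectors supported on the first $K$ coordinates, the error is thus at least $(B-1)(q+1)\ge Bq/2$.

\paragraph{Scaling and the choice of $m$.}
Let $\rho=R/(8qmB^{1+1/r})$. The function
\[
c_p\,q^{-p}\min\{L_1\rho^2,L_p\rho^{p+1}\}\,\varphi(y/\rho)
\]
satisfies Assumption~\ref{ass:f} with the prescribed constants and has a minimizer of norm at most $R$. Since $2K\le mB\le4K$, we obtain the lower bound
\begin{equation}\label{eq:lower}
\frac{c_p}{\log^{2p}(K+1)}\cdot\frac{L_1R^2}{K^{1+2/r}}\cdot m^{2/r-1}\min\{1,\vartheta m^{1/r}\}^{p-1},
\end{equation}
where $\vartheta$ is defined in~\eqref{eq:E2}. We compare~\eqref{eq:lower} with the second term of~\eqref{eq:E2}.
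\begin{itemize}
\item If $p+1\le r$ or $\vartheta\ge1$, take $m=1$.
\item If $p+1>r$ and $K^{-1/r}\le\vartheta<1$, take $m=\lceil\vartheta^{-r}\rceil\le K$. The minimum in~\eqref{eq:lower} equals $1$, and $m^{2/r-1}\ge\vartheta^{r-2}/2$.
\item If $p+1>r$ and $\vartheta<K^{-1/r}$, the second term of~\eqref{eq:E2} is at most the first, and the quadratic bound suffices.
\end{itemize}
Taking the harder of the two constructions proves the first claim.

For $m=1$, near a point that vanishes beyond coordinate $k$, the function $\varphi$ depends only on the first $k+1$ coordinates. The reduction to chains then applies to derivatives of all orders. This proves the second claim.\qed

\section{Proof of Proposition~\ref{prop:l1}}

Let $M=K+1$ and $f(x)=\varphi(\ip{v_1}{x},\ldots,\ip{v_M}{x})$, with $\varphi$ from~\eqref{eq:quad}. Let $x^1,\ldots,x^M$ be the queries followed by the output, and let $I_0=\{1,\ldots,d\}$.

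After seeing $x^k$, consider the vectors in $[-1,1]^d$ that are supported on $I_{k-1}$ and orthogonal to $x^1,\ldots,x^k$. Choose an extreme point $v_k$ of this symmetric polytope. At least $|I_{k-1}|-k$ of its coordinates equal $\pm1$. Changing its sign if necessary, we may assume that the set $I_k=\{i:v_{k,i}=1\}$ has at least $(|I_{k-1}|-M)/2$ elements. Then $|I_M|\ge2^{-M}d-M\ge1$.

For $i\in I_M$, the basis vector $e_i$ satisfies $f(e_i)=0$. As in the previous proof, the answers are consistent and the output has error at least $1/M$.

For any $i$, the sequence $(v_{k,i})_k$ consists of ones, then at most one other number in $[-1,1]$, then zeros. Hence $\nabla^2f[e_i,e_i]\le12$. The Hessian is positive semidefinite, so all its entries are at most $12$ in absolute value. This means $L_1\le12$ in $\ell_1$.\qed

\end{document}
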